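\documentclass[11pt]{article}
\usepackage{amsfonts,amssymb,amsthm,amsmath}
\usepackage{parskip}
\usepackage[margin=1.0in]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sym}{\mathbb{S}^p}
\newcommand{\opt}{\Theta^{\ast}_{\rho}}
\newcommand{\aux}{\widetilde{\Theta}}
\newcommand{\bz}{\bar{\zeta}}
\newcommand{\fa}{\mathsf{a}}
\newcommand{\fw}{\mathsf{w}}
\newcommand{\fu}{\mathsf{u}}
\newcommand{\fv}{\mathsf{v}}
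\newcommand{\fs}{\mathsf{s}}
\newcommand{\fm}{\mathsf{m}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\fM}{\mathfrak{M}}
\newcommand{\fS}{\mathfrak{S}}

\title{No Outliers for the Graphical Lasso: Limiting Condition Number and Operator-Norm Error in a Proportional Random Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The speed of iterative thresholding for $\ell_1$-regularized inverse covariance estimation is governed by the condition number of the optimal point. In this paper, the exact high-dimensional limit of this condition number is determined for a standard random model. The data are $n$ Gaussian samples in dimension $p$, with $n/p$ tending to any positive constant, and the penalty is of order $p^{-1/2}$. The true inverse covariance is the identity or a well-conditioned shift of a Wigner matrix, whose entries are an odd, Lipschitz, piecewise $C^1$ function of Gaussians and may vanish with positive probability. The estimator is shown to converge strongly: the spectrum of every self-adjoint polynomial in the estimator, the truth and the sample covariance converges to that of an operator specified by four scalar equations. Hence there are no outlying eigenvalues, and the condition number and the operator-norm error have finite deterministic limits, even when $n<p$. A dimension-free local convergence rate for \texttt{G-ISTA} follows. The proof rests on a freeness property of the derivative of the estimator which holds uniformly over delocalized test vectors.
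\end{abstract}

\section{Introduction}

In many applications the number of variables $p$ is comparable to the number of observations $n$. Suppose that the observations are drawn \emph{i.i.d.} from $\mathcal{N}_p(0,\Omega^{-1})$, and let $S$ be their sample covariance matrix. The inverse of $S$ is badly conditioned when $n$ is close to $p$ and does not exist when $n<p$. The usual remedy is the graphical lasso \cite{Banerjee08,Friedman08,YuanLin07},
\begin{equation}\label{eq:glasso}
\opt=\arg\min_{\Theta\succ0}\ -\log\det\Theta+\ip{S}{\Theta}+\rho\norm{\Theta}_1,
\end{equation}
where $\rho>0$ and $\norm{\Theta}_1=\sum_{i,j}\abs{\Theta_{ij}}$.

Guillot, Rajaratnam, Rolfs, Maleki and Wong \cite{GISTA} solve Problem \eqref{eq:glasso} by the iteration
\begin{equation}\label{eq:gista}
\Theta_{t+1}=\eta_{\zeta_t\rho}\big(\Theta_t-\zeta_t(S-\Theta_t^{-1})\big),
\end{equation}
called \texttt{G-ISTA}, where $\eta_c(x)=\sgn(x)(\abs{x}-c)_+$ acts entrywise. Their analysis and their experiments both single out the condition number $\kappa(\opt)=\lambda_{\max}(\opt)/\lambda_{\min}(\opt)$ as the quantity which decides how fast the method is. The two disagree about its size. The experiments use a random $\Omega$, sample sizes proportional to $p$, and penalties which shrink roughly like $p^{-1/2}$. Under such a scaling the proven bound on $\kappa(\opt)$ grows at least like $\sqrt p$, whereas the reported condition numbers change little between $p=500$ and $p=5000$.

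In this paper, $\kappa(\opt)$ is shown to converge to a finite constant, and the constant is identified. The setting, made precise in Section \ref{sec:model}, is $n/p\to\delta>0$ and $\sqrt p\,\rho\to\lambda>0$, with $\Omega$ a well-conditioned shift of a Wigner matrix whose entries are a suitable odd Lipschitz function of Gaussians. A bounded invertible operator $\theta$ is constructed such that, in probability,
\[
\lambda_{\min}(\opt)\to\min\operatorname{spec}\theta,\qquad \lambda_{\max}(\opt)\to\max\operatorname{spec}\theta .
\]
More generally, the spectrum of every self-adjoint polynomial in $(\Omega,S,\opt)$ converges, which gives the exact limit of the operator-norm error $\norm{\opt-\Omega}_2$.

The obstacle is one of scale. Convexity controls the minimizer in the Frobenius norm, and an approximation with error $o(\sqrt p)$ in that norm is enough to find the limiting eigenvalue distribution. Such an error can hide an eigenvalue of size $p^{1/3}$, and one eigenvalue is enough to change the condition number. The argument below therefore works with the exact minimizer and with its derivative with respect to the data.

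Section \ref{sec:prior} reviews related work. Section \ref{sec:method} defines the model and the limit, and describes the approach. The main results are in Section \ref{sec:conv}, and Section \ref{sec:concl} concludes. The longer proofs are collected in the Supplementary material.

\section{Prior Work}\label{sec:prior}

\subsection{Bounds on the Estimator}

Deterministic bounds $\alpha I\preceq\opt\preceq\beta I$, with $\alpha=(\norm{S}_2+p\rho)^{-1}$, appear in \cite{Banerjee08,Lu09}. They underlie the linear rate of \cite{GISTA}; see also \cite{GAMA} for a related dual method. Rothman et al.\ \cite{Rothman08} and Ravikumar et al.\ \cite{Ravikumar11} prove consistency for sufficiently sparse models and $\rho$ of order $\sqrt{\log p/n}$, in which case the estimator inherits the conditioning of $\Omega$. The regime considered here is different, as the estimator is not consistent. For $\rho=0$, $\Omega=I$ and $\delta>1$, the theorem of Bai and Yin \cite{BaiYin93} gives $\kappa(S^{-1})\to(\sqrt\delta+1)^2/(\sqrt\delta-1)^2$. Theorem \ref{thm:strong} is a counterpart of that result for $\rho>0$.

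\subsection{Random Matrix Methods}

For a single entrywise function of a Wishart matrix, the eigenvalue distribution was found by Cheng and Singer \cite{ChengSinger13}, and the norm, for odd functions, by Fan and Montanari \cite{FanMontanari19}. Potechin and Xu \cite{PotechinXu26} and de la Cerda et al.\ \cite{Ellipsoid26} build feasible points of random semidefinite programs out of graph matrices, and control their spectra through a form of freeness. Chen and El Alaoui \cite{ChenElAlaoui26} prove strong convergence for the iterates of a message passing algorithm. These works treat matrices given by an explicit construction. The matrix $\opt$ is defined only implicitly, and no earlier determination of its extreme eigenvalues in the present regime appears to be available.

Several ideas below are borrowed. Studying a convex estimator through an auxiliary iteration is the strategy of Bayati and Montanari \cite{BayatiMontanari12}, and the iteration used here subtracts mean derivatives as in \cite{MaPing17,VAMP}. The covariance identity \eqref{eq:cov} and its use for normal approximation come from Stein's method \cite{Chatterjee09,NourdinPeccati12}. Its use in an interpolation between a Gaussian and a non-Gaussian field follows Nourdin, Peccati and Viens \cite{NPV14}. Strong convergence originates with Haagerup and Thorbj{\o}rnsen \cite{HT05}, and the Gaussian end of the interpolation is supplied by Fan, Sun and Wang \cite{FSW21}. The main new ingredients are the uniform freeness estimate of Lemma \ref{lem:words} and its application to the exact minimizer.

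\section{Methodology}\label{sec:method}

Throughout, $\Sym$ is the space of real symmetric $p\times p$ matrices with the Frobenius inner product. The operator norm is $\norm{\cdot}_2$, the largest absolute entry is $\norm{\cdot}_\infty$, and $\tr=p^{-1}\Tr$.

\subsection{The Model}\label{sec:model}

Fix $\delta>0$, $\lambda>0$ and $\nu\in[0,1/2)$. Let $h:\R\to\R$ be odd, Lipschitz, and continuously differentiable outside a finite set. Let $\xi$ be the image under $h$ of a standard Gaussian variable, and assume $\E\xi^2=1$. Let $A\in\Sym$ have zero diagonal and entries $A_{ij}=\xi_{ij}/\sqrt p$ for $i<j$, where the $\xi_{ij}$ are independent copies of $\xi$. The model is
\begin{equation}\label{eq:model}
\Omega=I+\nu A,\qquad n/p\to\delta,\qquad \sqrt p\,\rho\to\lambda .
\end{equation}
Since $\norm{A}_2\to2$ \cite{BaiYin88}, the matrix $\Omega$ is positive definite with probability tending to one. On that event, $S=\Omega^{-1/2}W\Omega^{-1/2}$, where $W$ is the sample covariance of $n$ standard Gaussian vectors independent of $A$.

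The choice $\nu=0$ gives $\Omega=I$. Another admissible choice is a variable $\xi$ which vanishes with a fixed probability and is otherwise uniform on a symmetric interval. This is the synthetic model of \cite{GISTA}, with the diagonal shift scaled so that $\kappa(\Omega)$ stays bounded.

\subsection{The Limiting Estimator}

Let $\fa,\fu,\fw$ be freely independent elements of a von Neumann algebra with a faithful normal tracial state $\tau$ (see \cite{MingoSpeicher17} for background). Here $\fa$ and $\fu$ are standard semicircular, and $\fw$ has the Marchenko--Pastur law with mean $1$ and variance $1/\delta$. The limit of $S$ is
\[
\fs=(1+\nu\fa)^{-1/2}\,\fw\,(1+\nu\fa)^{-1/2}.
\]
Let $g$ be a standard Gaussian variable independent of $\xi$. Given $\mu,r_0\in\R$ and $\sigma,\zeta>0$, define the scalar quantities
\begin{gather*}
y=\mu\xi+\sigma g,\qquad \varphi=\eta_{\zeta\lambda}(y),\qquad q=\Prob(\abs{y}>\zeta\lambda),\qquad \bz=\frac{\zeta q}{1-q},\\
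r=\frac{\varphi-qy}{1-q},\qquad r_1=\E r\xi,\qquad r_2=(\E r^2-r_1^2)^{1/2},
\end{gather*}
so that $0<q<1$ and $r_2>0$. Define also the operators
\begin{equation}\label{eq:theta}
\fm=r_0+r_1\fa+r_2\fu-\bz\fs,\qquad \theta=P_{\bz}(\fm),\qquad\text{where } P_c(x)=\tfrac12\big(x+\sqrt{x^2+4c}\big).
\end{equation}
The function $P_c$ is the inverse of $x\mapsto x-c/x$ on $(0,\infty)$. The four parameters are required to satisfy
\begin{equation}\label{eq:system}
\tau(\theta)=r_0,\qquad \tau(\theta\fa)=\E\varphi\xi,\qquad \tau(\theta\fu)=(1-q)r_2,\qquad \tau(\theta^2)-\tau(\theta)^2=\E\varphi^2 .
\end{equation}

\begin{lemma}\label{lem:exist}
The system \eqref{eq:system} has a solution $(\mu,r_0,\sigma,\zeta)$ with $\sigma,\zeta>0$.
\end{lemma}

The proof is in Section \ref{app:exist}. Any one solution is fixed from now on. The endpoints of the spectrum of $\theta$ are denoted by $\theta_-\le\theta_+$. As $\fm$ is bounded, $0<\theta_-\le\theta_+<\infty$.

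\subsection{A Change of Variables}\label{sec:change}

Let $\ell\in C^2(\R)$ equal $-\log$ on $[\theta_-/2,2\theta_+]$ and have constant second derivative on each side of this interval. Consider the strongly convex problem
\begin{equation}\label{eq:aux}
\aux=\arg\min_{\Theta\in\Sym}\ \Tr\ell(\Theta)+\ip{S}{\Theta}+\rho\norm{\Theta}_1 .
\end{equation}
The map $S\mapsto\aux$ is Lipschitz in the Frobenius norm, uniformly in $p$. If the spectrum of $\aux$ lies in $[\theta_-/2,2\theta_+]$, then $\aux$ satisfies the optimality condition of Problem \eqref{eq:glasso}, and so $\aux=\opt$.

The matrix $Z=-\ell'(\aux)-S$ is a subgradient of $\rho\norm{\cdot}_1$ at $\aux$. Put
\[
Y=\aux+\zeta Z,\qquad R=\aux-\bz Z .
\]
Let $P$ be the inverse of $x\mapsto x+\bz\ell'(x)$. It is of class $C^1$, satisfies $0<P'\le L$ for a constant $L<1$, and agrees with $P_{\bz}$ on the spectrum of $\fm$. Then $\aux=P(R-\bz S)=\eta_{\zeta\rho}(Y)=qY+(1-q)R$, and therefore
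\begin{equation}\label{eq:fixed}
Y=\frac{P(R-\bz S)-(1-q)R}{q},\qquad R=\frac{\eta_{\zeta\rho}(Y)-qY}{1-q}.
\end{equation}
When $\aux=\opt$, the matrix $Y$ is the one which \texttt{G-ISTA} thresholds at its fixed point, for the step size $\zeta$.

The parameters are chosen so that the derivative of each map in \eqref{eq:fixed} has vanishing normalized trace in the limit. The derivative of $R$ with respect to $S$ is then a series of alternating products of centered entrywise and centered spectral operators. Such products will be shown to be negligible between delocalized rank-one matrices, simultaneously for all of them. An outlying eigenvector is necessarily delocalized, and this allows $R-r_0I-r_1A$ to be replaced by an independent Gaussian matrix without moving any limiting spectral edge.

\section{Convergence Analysis}\label{sec:conv}

\begin{thm}\label{thm:strong}
Assume the model of Section \ref{sec:model}. For every self-adjoint real polynomial $Q$ in three noncommuting variables, the spectrum of $Q(\Omega,S,\opt)$ converges in probability, in the Hausdorff distance, to the spectrum of $Q(1+\nu\fa,\fs,\theta)$. In particular, in probability,
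\begin{enumerate}
\item the largest distance from an eigenvalue of $\opt$ to the spectrum of $\theta$ tends to $0$;
\item $\lambda_{\min}(\opt)\to\theta_-$, $\lambda_{\max}(\opt)\to\theta_+$, and $\kappa(\opt)\to\kappa_\infty:=\theta_+/\theta_-<\infty$;
\item $\norm{\opt-\Omega}_2\to\norm{\theta-1-\nu\fa}_2$.
\end{enumerate}
\end{thm}
\begin{proof}
See Sections \ref{app:regular}--\ref{app:main} of the Supplementary material.
\end{proof}

It follows that these limits do not depend on which solution of \eqref{eq:system} was fixed. In practice the penalty is chosen from the data, so a version which is uniform in $\lambda$ is useful.

\begin{thm}\label{thm:uniform}
Fix $\delta$, $\nu$ and $h$ as in Section \ref{sec:model}, a compact interval $\Lambda\subset(0,\infty)$, and $\varepsilon>0$. There is $c>0$ such that, for all large $p$, with probability at least $1-e^{-cp}$,
\[
\abs{\lambda_{\min}(\Theta^\ast_{\lambda/\sqrt p})-\theta_-(\lambda)}\le\varepsilon\quad\text{and}\quad\abs{\lambda_{\max}(\Theta^\ast_{\lambda/\sqrt p})-\theta_+(\lambda)}\le\varepsilon\qquad\text{for all }\lambda\in\Lambda .
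\]
\end{thm}
\begin{proof}
Fix $\lambda_0\in\Lambda$ and $\varepsilon_0\le\min\{\varepsilon,\theta_-(\lambda_0)\}/4$. Let $\aux_\lambda$ solve \eqref{eq:aux} with $\rho=\lambda/\sqrt p$, with the function $\ell$ belonging to $\lambda_0$, and with $S$ truncated as in Section \ref{app:regular}. Its extreme eigenvalues are Lipschitz functions of a Gaussian vector with covariance $p^{-1}\Id$, uniformly in $p$ and $\lambda$. By the proof of Theorem \ref{thm:strong}, they tend to $\theta_\pm(\lambda_0)$ along every sequence $\lambda_p\to\lambda_0$. Hence there is a neighborhood $\Lambda_0$ of $\lambda_0$ on which, for large $p$, their means are within $\varepsilon_0$ of $\theta_\pm(\lambda_0)$.

Strong convexity gives $\norm{\aux_\lambda-\aux_{\lambda'}}_F\le C\sqrt p\,\abs{\lambda-\lambda'}$. Apply Gaussian concentration on a grid of mesh $1/p$. Outside an event of exponentially small probability, the truncation is inactive and the extreme eigenvalues are within $2\varepsilon_0$ of $\theta_\pm(\lambda_0)$ for all $\lambda\in\Lambda_0$, so that $\aux_\lambda=\Theta^\ast_{\lambda/\sqrt p}$. Theorem \ref{thm:strong} then forces $\abs{\theta_\pm(\lambda)-\theta_\pm(\lambda_0)}\le2\varepsilon_0$ on $\Lambda_0$. Finitely many such neighborhoods cover $\Lambda$.
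\end{proof}

In the model \eqref{eq:model}, the closed-form contraction constant of \cite[Theorem 3]{GISTA} is $1-O(p^{-2})$. With Theorem \ref{thm:strong} in hand, the contraction argument of that paper yields a constant which does not depend on $p$.

\begin{cor}\label{cor:gista}
Assume the model of Section \ref{sec:model}, and let $(\kappa_\infty^2-1)/(\kappa_\infty^2+1)<s<1$. Use the constant step $\zeta_t=2/(\theta_-^{-2}+\theta_+^{-2})$. There is $\varepsilon>0$, independent of $p$, such that the following hold with probability tending to one.
\begin{enumerate}
\item If $\norm{\Theta_0-\opt}_F\le\varepsilon$, the iterates \eqref{eq:gista} satisfy $\norm{\Theta_{t+1}-\opt}_F\le s\norm{\Theta_t-\opt}_F$ for all $t$.
\item Let $\iota\in C^1(\R)$ equal $1/x$ on $[\theta_--2\varepsilon,\theta_++2\varepsilon]$ and be affine on each side. If $\Theta_t^{-1}$ is replaced by $\iota(\Theta_t)$ in \eqref{eq:gista}, the same inequality holds for every $\Theta_0\in\Sym$.
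\end{enumerate}
\end{cor}
\begin{proof}
For small $\varepsilon$ the function $x+\zeta_t\iota(x)$ is $s$-Lipschitz, and so is the associated matrix function in the Frobenius norm. Soft-thresholding is nonexpansive, so the modified iteration is an $s$-contraction. By Theorem \ref{thm:strong}, the spectrum of $\opt$ lies in $[\theta_--\varepsilon,\theta_++\varepsilon]$ with probability tending to one. Then $\opt$ is the fixed point of the modified iteration, and the two iterations coincide within distance $\varepsilon$ of it.
\end{proof}

\begin{remark}
For $\Omega=I$ the estimator is independent of $A$, so Lemma \ref{lem:bulk} gives $\mu=r_1=0$. The inverse Cauchy transform of $\fm=r_0+r_2\fu-\bz\fw$ is then
\[
k(z)=\frac1z+r_0+r_2^2z-\frac{\bz}{1+\bz z/\delta}.
\]
The spectral edges are its critical values on either side of $z=0$, and therefore
\[
\kappa_\infty=P_{\bz}\Big(\min_{z>0}k(z)\Big)\Big/P_{\bz}\Big(\max_{-\delta/\bz<z<0}k(z)\Big).
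\]
\end{remark}

\section{Conclusion}\label{sec:concl}

For the proportional model of Section \ref{sec:model}, the graphical lasso was shown to have no outlying eigenvalues, and its condition number and operator-norm error were determined in the limit. In this model any penalty of order $p^{-1/2}$ keeps the estimator well conditioned at every sampling ratio. The proof uses the Gaussian law of the samples and the symmetry of the edge weights, and it does not cover sparse graphs with edge weights of order one. No rate is obtained for the convergence of the extreme eigenvalues, and the guarantee for unmodified \texttt{G-ISTA} is local.

\appendix
\section{Supplementary material}

\subsection{Proof of Lemma \ref{lem:exist}}\label{app:exist}

In this section $\norm{\cdot}$ denotes an $L^2$ norm. Let $\theta$ range over the positive elements of $L^2(W^*(\fa,\fu,\fw),\tau)$, and let $\varphi$ range over the square integrable functions of $(\xi,g)$. Let $\Pi$ and $\Pi'$ be the projections onto the orthogonal complements of $\{1,\fa,\fu\}$ and of $\{\xi,g\}$. Consider the convex program
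\begin{equation}\label{eq:program}
\begin{array}{ll}
\text{minimize}&\tau(\fs\theta-\log\theta)+\lambda\E\abs{\varphi}\\[2pt]
\text{subject to}&\tau(\theta\fa)=\E\varphi\xi,\quad \norm{\Pi\theta}\le\E\varphi g,\quad \norm{\Pi'\varphi}\le\tau(\theta\fu).
\end{array}
\end{equation}
The functional $-\tau(\log\theta)$, extended by $+\infty$, is a supremum of continuous convex trace functionals, so it is convex and lower semicontinuous. If $\theta^{-1}\in L^2$, then $-\theta^{-1}$ is a subgradient by Klein's inequality. There are no other subgradients, since the subdifferential is monotone and every self-adjoint $x\in L^2$ equals $\theta-\theta^{-1}$ for $\theta=P_1(x)$.

\emph{A minimizer exists.} For a feasible pair put $T=\tau(\fs\theta)+\lambda\E\abs\varphi$, a sum of nonnegative terms, and $b=\abs{\E\varphi\xi}+\E\varphi g$. As $\tau(\fs\fu)=0$, the constraints give $\tau(\fs\theta)\ge\tau(\fs)\tau(\theta)-Cb$. As $\tau(\theta\fu)\le2\tau(\theta)$, they also give
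\[
\norm\theta+\norm\varphi\le C(\tau(\theta)+b)\le C'(T+b).
\]
Truncating $\xi$ and $g$ shows that $b\le C_\varepsilon\E\abs\varphi+\varepsilon\norm\varphi$ for every $\varepsilon>0$. Hence $\norm\theta+\norm\varphi\le CT$. By Jensen's inequality the objective is at least $T-\log(CT)$. Its sublevel sets are thus bounded, and a minimizer $(\theta,\varphi)$ exists.

The pair $(1+\fu/4,g)$ is strictly feasible, so there are Lagrange multipliers $b_0\in\R$ and $\alpha,\beta\ge0$ for the three constraints. Stationarity reads
\begin{equation}\label{eq:kkt}
\theta^{-1}-\fs=b_0\fa+\alpha e-\beta\fu,\qquad z:=b_0\xi+\alpha g-\beta e'\in\lambda\,\partial\abs{\varphi}.
\end{equation}
Here $e$ and $e'$ lie in the unit balls of the ranges of $\Pi$ and $\Pi'$, with $\Pi\theta=\norm{\Pi\theta}e$ and $\Pi'\varphi=\norm{\Pi'\varphi}e'$. Note that $\fs\notin W^*(\fa,\fu)$, because $\fw$ is not a scalar and is free from $\fa,\fu$.

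\emph{The minimizer is nondegenerate.} Suppose $\beta=0$. Since $z$ is bounded, $\alpha=0$. Then $\theta^{-1}=\fs+b_0\fa$, so $\tau(\theta\fu)=0$ and $\varphi$ is linear in $(\xi,g)$. If $\E\varphi g>0$, then $\alpha=\lambda\E[g\sgn\varphi]>0$, which is false. So $\E\varphi g=0$ and $\Pi\theta=0$, which puts $\fs$ in $W^*(\fa,\fu)$. This contradiction shows that $\beta>0$, and hence $\norm{\Pi'\varphi}=\tau(\theta\fu)$.

Put $\zeta=\tau(\theta\fu)/\beta\ge0$. Then $y:=\varphi+\zeta z$ has the form $\mu\xi+\sigma g$, with $\sigma=\E\varphi g+\zeta\alpha$, and $\varphi=\eta_{\zeta\lambda}(y)$. Suppose $\sigma=0$. Then $\Pi\theta=0$, so $\theta$ is a combination of $1,\fa,\fu$, and $\fs\notin W^*(\fa,\fu)$ forces $\alpha>0$. Also $\tau(\theta^{-1}\fu)=-\beta\ne0$ forces $\tau(\theta\fu)\ne0$. Thus $\zeta\alpha>0$, a contradiction. So $\sigma>0$. Both $z$ and $\varphi$ are then nondecreasing, nonconstant functions of $y$. This gives $\alpha=\E zg>0$, and then $\norm{\Pi\theta}=\E\varphi g>0$.

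Put $\bz=\norm{\Pi\theta}/\alpha>0$. By \eqref{eq:kkt}, $\theta-\bz(\theta^{-1}-\fs)=r_0+r_1\fa+r_2\fu$, where
\[
r_0=\tau(\theta),\qquad r_1=\tau(\theta\fa)-\bz b_0,\qquad r_2=(\zeta+\bz)\beta>0 .
\]
So $\theta=P_{\bz}(\fm)$, with $\fm$ as in \eqref{eq:theta}. Since $P_{\bz}$ is strictly increasing and $\tau(P_{\bz}(\fm-r_2\fu)\fu)=0$, it follows that $\tau(\theta\fu)>0$. Hence $\zeta>0$.

\emph{The equations hold.} Gaussian integration by parts gives $\E\varphi g=q\sigma$, so $\zeta\alpha=(1-q)\sigma$ and $\bz=\zeta q/(1-q)$. Consequently $r=\varphi-\bz z=r_1\xi+r_2e'$ with $\norm{e'}=1$. Thus $\bz,r_1,r_2$ agree with their definitions in Section \ref{sec:method}. The first two equations of \eqref{eq:system} have been obtained already. The third is $\zeta\beta=(1-q)(\zeta+\bz)\beta$. The fourth holds because all three constraints in \eqref{eq:program} are equalities. \qed

\subsection{Regular Matrices}\label{app:regular}

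From now on, matrices and operators are sequences indexed by $p$, and constants do not depend on $p$. It suffices to prove each limit along a further subsequence of an arbitrary subsequence. Countably many bounded numerical sequences may therefore be assumed to converge.

Let $\omega=(G,G',X)\in\Sym\times\Sym\times\R^{p\times n}$ be centered Gaussian with covariance $p^{-1}\Id$. Let $\bar X$ be the Frobenius projection of $X$ onto the ball $\{\norm{\cdot}_2\le2+\sqrt\delta\}$. Let $f_0$ be smooth, compactly supported, and equal to $(1+\nu x)^{-1/2}$ near $[-2,2]$. Set
\[
A_{ij}=p^{-1/2}h(\sqrt{2p}\,G_{ij})\ \ (i\ne j),\qquad U=\sqrt2\,G',\qquad W=\tfrac pn\bar X\bar X^T,\qquad S=f_0(A)Wf_0(A).
\]
Outside an event of exponentially small probability, this is the model of Section \ref{sec:model}. The matrix $U$ is an independent GOE matrix.

A tuple of matrices \emph{converges strongly} if the normalized trace and the operator norm of each polynomial converge in probability to the trace and norm of its limit. This property is preserved by continuous functional calculus, and it implies Hausdorff convergence of the spectra of self-adjoint polynomials.

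\begin{lemma}\label{lem:gauss}
$(A,W,U)$ converges strongly to $(\fa,\fw,\fu)$.
\end{lemma}
\begin{proof}
By \cite{FSW21}, a strongly convergent tuple of deterministic matrices remains strongly convergent when independent GOE matrices are adjoined, and these converge to free semicircular variables. Apply this in dimension $p+n$, conditionally on $A$, to the pair $A\oplus0$ and $I\oplus0$. The pair converges strongly by the semicircle law and \cite{BaiYin88}. Up to scaling, $X$ and $U$ are corners of two independent GOE matrices. The limiting moments are identified by the usual asymptotic freeness of $A,W,U$.
\end{proof}

Let $\tilde\omega$ be an independent copy of $\omega$, and put $\omega_t=t\omega+\sqrt{1-t^2}\,\tilde\omega$. For locally Lipschitz $F,\Psi$ whose gradients grow at most polynomially, the Gaussian covariance identity \cite{Chatterjee09,NourdinPeccati12} states that
\begin{equation}\label{eq:cov}
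\Cov(F,\Psi)=\frac1p\int_0^1\E\ip{\nabla F(\omega_t)}{\nabla\Psi(\omega)}\,dt .
\end{equation}
For Lipschitz functions $B,B'$ with values in $\Sym$, write $\nabla B$ for the derivative and define the operator
\[
\cC_t(B,B')=\nabla B(\omega)\,\nabla B'(\omega_t)^*\quad\text{on }\Sym .
\]

A signed permutation matrix $O$ acts by $O\cdot\omega=(OGO^T,OG'O^T,OX)$, which preserves the law of $\omega$. A $p\times p$ matrix $B(\omega)$ is called \emph{regular} if
\[
B(O\cdot\omega)=OB(\omega)O^T,\qquad \norm{B(\omega)-B(\omega')}_F\le C\norm{\omega-\omega'},\qquad \abs{\E B_{11}}\le C .
\]
This definition, and those of the next section, also apply to functions of the pair $(\omega,\tilde\omega)$. The matrices $A,W,U,S$ are regular. The mean of a regular matrix is a multiple of $I$.

If a matrix $T(\omega)$ is $L_0$-Lipschitz, then Gaussian concentration and a net of the sphere give, for $t\ge0$,
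\begin{equation}\label{eq:conc}
\Prob(\abs{T_{ij}-\E T_{ij}}>L_0t)\le2e^{-pt^2/2},\qquad \Prob\big(\norm{T-\E T}_2>CL_0(1+t)\big)\le e^{-p(1+t^2)} .
\end{equation}
Hence the operator norm of a regular matrix has bounded moments of all orders. Projecting onto a large operator-norm ball shows that a polynomial in regular matrices equals a uniformly bounded regular matrix outside an event of exponentially small probability. Such replacements are made without comment. In particular, the entries and normalized traces of these polynomials concentrate.

Three standard facts on functions of symmetric matrices will be used. An $L_0$-Lipschitz function $f$ induces an $L_0$-Lipschitz map in the Frobenius norm. If $0\le f'\le L_0$, then
\begin{equation}\label{eq:coco}
\norm{f(M)-f(M')}_F^2\le L_0\ip{f(M)-f(M')}{M-M'} .
\end{equation}
If $f\in C^1$, the derivative $Df(M)$ is self-adjoint, and its eigenvalues are the divided differences of $f$ at pairs of eigenvalues of $M$.

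\subsection{Uniform Freeness of Entrywise and Spectral Operators}\label{app:words}

All random operators $\cV$ on $\Sym$ considered in this section are uniformly bounded and equivariant, meaning that $\cV(O\cdot\omega)[OTO^T]=O\,\cV(\omega)[T]\,O^T$. Let $e_{12}=(e_1e_2^T+e_2e_1^T)/\sqrt2$, and put
\[
c(\cV)=\E\ip{e_{12}}{\cV e_{12}},\qquad \cV^\circ=\cV-c(\cV)\Id .
\]
The operator $\cV$ is \emph{centered} if $c(\cV)\to0$. Equivariance implies
\begin{equation}\label{eq:mean}
\E\,\cV[T]=c(\cV)\,T\ \text{ for fixed $T$ with zero diagonal},\qquad c(\cV)=2p^{-2}\,\E\Tr\cV+O(1/p).
\end{equation}
In particular $c(\cV\cV')=c(\cV'\cV)+O(1/p)$. Two kinds of operators are needed.

\emph{Masks.} An \emph{elementary mask} is an entrywise product $T\mapsto N\circ T$, where $N$ is symmetric with bounded entries and $\norm{N(\omega)-N(\omega')}_F\le C\sqrt p\,\norm{\omega-\omega'}$. A \emph{mask} is an entrywise product by a matrix $N$ with the following property. For every $\varepsilon>0$ there are elementary masks $N_\varepsilon,\psi_\varepsilon$, with entries bounded independently of $\varepsilon$, such that $\abs{N-N_\varepsilon}\le\psi_\varepsilon$ entrywise and $\limsup\E(\psi_\varepsilon)_{12}^2\le\varepsilon^2$.

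For example, let $B$ be regular and symmetric, and suppose that $\sqrt pB_{12}$ has a limit law without atoms. Then $N_{ij}=\mathbf 1\{\abs{B_{ij}}>\zeta\rho\}$ is a mask, as is seen by placing the indicator between two even Lipschitz functions of $\sqrt pB_{ij}$. For the same reason, $\cD=\nabla_GA$ is a mask.

\emph{Spectral operators.} An \emph{elementary spectral operator} is a finite sum of maps $T\mapsto BTB'^T+B'TB^T$, where $B,B'$ are regular and uniformly bounded in operator norm. An operator $\cJ$ is \emph{spectral} if for every $\varepsilon>0$ there is an elementary spectral operator $\cJ_\varepsilon$ with $\Prob(\norm{\cJ-\cJ_\varepsilon}>\varepsilon)\to0$.

For example, $Df(M)$ is spectral when $M$ is regular and symmetric and $f\in C^1$ is Lipschitz. This follows by approximating $f$ in $C^1$ by polynomials on a large interval. The operator $\cE_t=\cC_t(W,W)$ is also spectral. When the truncations are inactive it maps $T$ to $2(p/n)^2(TX_tX^T+XX_t^TT)$.

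Each of the two kinds forms an algebra which contains $\Id$ and is closed under adjoints. A \emph{word} is a product $\cW=\cV_m\cdots\cV_1$ of $m\ge1$ centered factors which are alternately masks and spectral operators. Let
\[
\cX=[-p^{-1/2},p^{-1/2}]^p,\qquad x\odot x'=\tfrac12(xx'^T+x'x^T).
\]

\begin{lemma}\label{lem:words}
Let $\cW$ be a word.
\begin{enumerate}
\item $c(\cW)\to0$. Unless $\cW$ is a single mask, $\ip{e_{12}}{\cW e_{12}}\to0$ in probability.
\item If the rightmost factor of $\cW$ is a mask, then $\sup_{x\in\cX}\norm{\cW[xx^T]}_2\to0$ in probability.
\end{enumerate}
\end{lemma}

\begin{proof}
In the first three steps all factors are elementary and satisfy $c(\cV_j)=0$ exactly. Write $F\prec a_p$ if $\Prob(F>p^\varepsilon a_p)\le p^{-D}$ for all $\varepsilon,D>0$ and all large $p$.

\emph{Step 1: a one-sided Lipschitz bound.} Fix a deterministic $T_0$ with zero diagonal and $\norm{T_0}_F\le1$, and put $T_j=\cV_jT_{j-1}$. Let $\norm{\cdot}_{(j)}$ be $\sqrt p\,\norm{\cdot}_\infty$ if $\cV_j$ is a mask, and $\norm{\cdot}_2$ otherwise. In both cases $\norm{(\cV_j(\omega)-\cV_j(\omega'))T}_F\le C\norm{\omega-\omega'}\norm{T}_{(j)}$. Telescoping gives
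\begin{equation}\label{eq:tele}
\norm{T_m(\omega)-T_m(\omega')}_F\le C\norm{\omega-\omega'}\,H(\omega'),\qquad H=\sum_{j=1}^m\norm{T_{j-1}}_{(j)} .
\end{equation}
It is important that $H$ is evaluated at only one of the two points.

Suppose $H\prec a_p$, where $a_p$ is $1$ or $p^{-1/2}$. Then $T_m$ is $Cp^\varepsilon a_p$-Lipschitz on an event of probability at least $1-p^{-D}$. Extend it from this event to a bounded Lipschitz map by Kirszbraun's theorem, and apply \eqref{eq:conc} and \eqref{eq:mean}. The result is
\begin{equation}\label{eq:boot}
\norm{T_m-c(\cW)T_0}_\infty\prec a_p/\sqrt p,\qquad \norm{T_m-c(\cW)T_0}_2\prec a_p .
\end{equation}

\emph{Step 2: a single entry.} The following claims are proved together, by induction on $m$:
\begin{enumerate}
\item[(i)] $\abs{c(\cW)}\prec p^{-1/2}$;
\item[(ii)] if $\cV_1$ is spectral, then $\norm{\cW e_{12}}_\infty\prec p^{-1/2}$.
\end{enumerate}
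Claim (i) is trivial for $m=1$. Let $m\ge2$. A mask at either end of $\cW$ only multiplies $\ip{e_{12}}{\cW e_{12}}$ by a bounded entry $N_{12}$. If there are such masks, remove them and apply (ii) to the shorter word which remains. Otherwise $\cW=\cV_m\cW'\cV_1$ with both ends spectral, and
\[
c(\cW)=c\big(\cW'(\cV_1\cV_m)^\circ\big)+c(\cV_1\cV_m)\,c(\cW')+O(1/p).
\]
Both words on the right are shorter, so (i) follows. For (ii), take $T_0=e_{12}$. The terms of $H$ which belong to spectral factors are bounded. Those which belong to masks are $\prec1$, by (ii) for shorter words. Now \eqref{eq:boot} with $a_p=1$, together with (i), gives (ii). Removing end masks once more proves part 1.

\emph{Step 3: all delocalized vectors.} Let $\cV_1$ be a mask. Fix two vertices $x,x'$ of the cube $\cX$, and let $T_0$ be the off-diagonal part of $x\odot x'$, so that $\norm{T_0}_\infty\le1/p$. By induction on $j\ge1$, using \eqref{eq:boot} with $a_p=p^{-1/2}$ and (i),
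\[
\norm{T_j}_\infty\prec1/p,\qquad \norm{T_j}_2\prec p^{-1/2},
\]
uniformly in the choice of $x,x'$. Hence the event $E_{x,x'}=\{H+\norm{T_m}_2\le p^{-1/4}\}$ has probability at least $1/2$. By Gaussian isoperimetry, $\omega$ is within distance $2$ of $E_{x,x'}$ except with probability $e^{-2p}$. There are $4^p$ pairs of vertices and $4<e^2$. So with probability tending to one this holds for all pairs at once, and \eqref{eq:tele} gives $\norm{T_m(\omega)}_2\le Cp^{-1/4}$ for all of them. The omitted diagonal has Frobenius norm $p^{-1/2}$. Since $\norm{\cW[x\odot x']}_2$ is convex in each of $x$ and $x'$, part 2 follows.

\emph{Step 4: general factors.} Replace each factor $\cV_j$ by its elementary approximation, exactly centered, and call the result $\cV_j^\varepsilon$. Put $\cW_j^\varepsilon=\cV_j^\varepsilon\cdots\cV_1^\varepsilon$. Let $T=e_{12}$ if $\cV_1$ is spectral, and $T=xx^T$ with $x\in\cX$ if it is a mask. Then
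\[
\norm{(\cW-\cW_m^\varepsilon)T}_F\le C\sum_j\norm{(\cV_j-\cV_j^\varepsilon)\cW_{j-1}^\varepsilon T}_F .
\]
A term with $\cV_j$ spectral is at most $C\varepsilon$ with probability tending to one, with $C$ independent of $\varepsilon$. If $\cV_j$ is a mask, let $\cN$ be the entrywise product by $\psi_\varepsilon\circ\psi_\varepsilon$. Apart from the recentering, which costs $C\varepsilon$, the square of the term is at most
\[
c(\cN)\norm{\cW_{j-1}^\varepsilon T}_F^2+\ip{T}{(\cW_{j-1}^\varepsilon)^*\cN^\circ\cW_{j-1}^\varepsilon T}.
\]
The first summand is at most $C\varepsilon^2$ with probability tending to one. The second involves an elementary word, and tends to zero by Step 2 or Step 3, uniformly in $x$. Letting $\varepsilon\to0$ proves part 2, and also part 1 when $\cV_1$ is spectral. The remaining cases of part 1 follow by removing the mask $\cV_1$.
\end{proof}

\subsection{Two Limit Laws}\label{app:laws}

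Let $\fM$ be the set of finite linear combinations, with bounded deterministic coefficients, of words whose leftmost factor is a mask. Let $\fM_1$ be defined in the same way with $\Id$ also allowed. Define $\fS$ and $\fS_1$ likewise, with a spectral leftmost factor. Any product can be expanded into words by repeatedly merging adjacent factors of the same kind and writing $\cV=c(\cV)\Id+\cV^\circ$. This gives two rules, which remain true when the two kinds are exchanged.
\begin{enumerate}
\item[(R1)] Right multiplication by a spectral operator preserves $\fM$. Right multiplication by a mask preserves $\fM_1$.
\item[(R2)] If $\cT,\cT'\in\fM_1$, then $\cT\cT'^*$ is a combination of $\Id$ and of words having a mask at one end at least.
\end{enumerate}
For (R2), note that merging proceeds outward from the middle, so both end masks can disappear only if nothing else is left.

Let $B$ be regular and symmetric, with derivative in $(G,G',X)$ of the form $\nabla B=(\cT_1,\cT_2,\cT_3\nabla_XW)$. Say that $B$ has \emph{type M} if $\cT_1,\cT_2\in\fM_1$ and $\cT_3\in\fM$. Say that it has \emph{type S} if $\cT_1,\cT_2\in\fS$ and $\cT_3\in\fS_1$. The matrices $A$ and $U$ have type M. For two matrices with derivatives of this form,
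\begin{equation}\label{eq:kernel}
\cC_t(B,B')=\cT_1\cT_1'^*+\cT_2\cT_2'^*+\cT_3\cE_t\cT_3'^*,
\end{equation}
where the primed operators are evaluated at $\omega_t$.

\begin{lemma}\label{lem:laws}
Along any subsequence on which the first two moments converge, the following hold.
\begin{enumerate}
\item If $B_1,\dots,B_k$ have type M, then $(B_1-\E B_1,\dots,B_k-\E B_k,W)$ converges in moments to a semicircular family together with a free copy of $\fw$.
\item If $B_1,\dots,B_k$ have type S, then $\sqrt p\,(G_{12},(B_1)_{12},\dots,(B_k)_{12})$ converges, in law and in moments, to a centered Gaussian vector whose first coordinate is independent of the others.
\end{enumerate}
\end{lemma}

\begin{proof}
1. Assume $\E B_i=0$, and let $Q$ be a monomial in the $B_i$ and $W$. For a factorization $Q=Q_1BQ_2$, where $B$ is one letter, let $\cE$ be the spectral operator which maps $T$ to the symmetric part of $Q_1TQ_2$. Concentration of the entries gives $c(\cE)=\E\tr Q_1\,\E\tr Q_2+o(1)$. Summing \eqref{eq:cov} over an orthonormal basis of $\Sym$ and using \eqref{eq:mean},
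\[
\E\tr(B_iQ)=\frac12\sum_{Q=Q_1BQ_2}\int_0^1c\big(\cE\,\cC_t(B,B_i)\big)\,dt+o(1).
\]
If a word $\cW$ has a mask at one end, then $\cW\cE$ or $(\cE\cW)^*$ lies in $\fM$, and so $c(\cE\cW)\to0$ by Lemma \ref{lem:words}. By \eqref{eq:kernel} and the two rules, $\cC_t(B,B_i)$ is a combination of such words and of $\Id$, and $\Id$ does not occur when $B=W$. The case $Q=B_j$ identifies the integral of the coefficient of $\Id$. Therefore
\[
\E\tr(B_iQ)=\sum_j\sum_{Q=Q_1B_jQ_2}\E\tr(B_iB_j)\,\E\tr Q_1\,\E\tr Q_2+o(1).
\]
This is the moment recursion of a semicircular family free from $\fw$. Together with the moments of $\fw$, it determines all joint moments.

2. Put $B_0=G$ and $F_i=\sqrt p\,\ip{e_{12}}{B_i}$. These variables are centered and uniformly sub-Gaussian. For smooth $\Psi$ with bounded gradient, \eqref{eq:cov} gives
\[
\E F_i\Psi(F)=\sum_j\int_0^1\E\big[\partial_j\Psi(F)\,\ip{e_{12}}{\cC_t(B_j,B_i)e_{12}}\big]\,dt .
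\]
By the two rules, the expansion of $\cC_t(B_j,B_i)$ contains no word which is a single mask. It does not contain $\Id$ if exactly one of $i,j$ is zero. By Lemma \ref{lem:words}, the inner product is therefore asymptotically deterministic, and it vanishes in the latter case. Every limit law thus satisfies $\E F_i\Psi(F)=\sum_jC_{ij}\E\partial_j\Psi(F)$ with constants $C_{ij}$, where $C_{0j}=0$ for $j\ge1$. This identity characterizes the centered Gaussian law with covariance $(C_{ij})$.
\end{proof}

\subsection{Moments of the Minimizer}\label{app:bulk}

Put $\varrho=(L-1+q)/q<1$, with $L$ as in Section \ref{sec:change}.

\begin{lemma}\label{lem:bulk}
The matrices $R$ and $Y$ of Section \ref{sec:change} are regular. The triple $(A,W,R)$ converges in moments to $(\fa,\fw,r_0+r_1\fa+r_2\fu)$, and $\sqrt p\,(A_{12},Y_{12})$ converges in law to $(\xi,y)$.
\end{lemma}

\begin{proof}
Starting from $R_0=r_0I+r_1A+r_2U$, define regular matrices by
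\[
\Theta_k=P(R_k-\bz S),\qquad Y_k=\frac{\Theta_k-(1-q)R_k}{q},\qquad R_{k+1}=\frac{\eta_{\zeta\rho}(Y_k)-qY_k}{1-q}.
\]
Almost everywhere,
\begin{equation}\label{eq:deriv}
\nabla Y_k=\cJ_k\nabla R_k+\cK_k\nabla S,\qquad \nabla R_{k+1}=\cN_k\nabla Y_k .
\end{equation}
Here $\cJ_k=(DP(R_k-\bz S)-(1-q)\Id)/q$ and $\cK_k=-\bz\,DP(R_k-\bz S)/q$ are spectral, and $\cN_k$ is the entrywise product by $(\mathbf 1\{\abs{(Y_k)_{ij}}>\zeta\rho\}-q)/(1-q)$. Moreover $\nabla S=(\cL_1\cD,0,\cL_3\nabla_XW)$, with $\cL_1,\cL_3$ spectral.

\emph{Step 1: each iterate has the stated limit.} Assume that $R_k$ has type M and that $(A,W,R_k)\to(\fa,\fw,r_0+r_1\fa+r_2\fu)$ in moments. This holds for $k=0$. Let $\pi$ be the law of $\fm$. By \eqref{eq:mean}, free integration by parts in $\fu$, and \eqref{eq:system},
\begin{equation}\label{eq:center}
c\big(DP(R_k-\bz S)\big)\to\iint\frac{P(x)-P(x')}{x-x'}\,d\pi(x)\,d\pi(x')=\frac{\tau(\theta\fu)}{r_2}=1-q .
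\end{equation}
So $\cJ_k$ is centered. By \eqref{eq:deriv}, the matrix $Y_k-\mu_pA$ has type S, where $\mu_p=c(\cK_k\cL_1)$.

In moments, $Y_k$ converges to $\mathsf y=(\theta-(1-q)(r_0+r_1\fa+r_2\fu))/q$. Gaussian integration by parts gives $\E rg=0$, and hence $\E\varphi r=r_1\E\varphi\xi+(1-q)r_2^2$. Comparing $\mathsf y$ with $y=(\varphi-(1-q)r)/q$ by means of \eqref{eq:system} now gives
\[
\tau(\mathsf y)=r_0,\qquad \tau(\mathsf y\fa)=\E y\xi=\mu,\qquad \tau(\mathsf y^2)-r_0^2=\E y^2=\mu^2+\sigma^2 .
\]
By symmetry and \eqref{eq:conc}, it follows that $(Y_k)_{11}\to r_0$ in $L^2$, that $p\,\E(Y_k)_{12}A_{12}\to\mu$, and that $p\,\E(Y_k)_{12}^2\to\mu^2+\sigma^2$. Part 2 of Lemma \ref{lem:laws} then shows that $\sqrt p\,(A_{12},(Y_k)_{12})\to(\xi,y)$.

Consequently $\cN_k$ is a centered mask, and $R_{k+1}$ has type M by \eqref{eq:deriv}. Also $(R_{k+1})_{11}\to r_0$ in $L^2$, and $\sqrt p\,(A_{12},(R_{k+1})_{12})\to(\xi,r)$ with all moments. Part 1 of Lemma \ref{lem:laws} completes the induction.

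\emph{Step 2: the increments contract.} Let $\Delta$ denote the difference between steps $k+1$ and $k$. Put $d_k=\lim p^{-1}\E\norm{\Delta R}_F^2$ and $d_k'=\lim p^{-1}\E\norm{\Delta Y}_F^2$. By Lemma \ref{lem:laws}, the $R_i$ converge jointly to $r_0+r_1\fa+\fv_i$, where the $\fv_i$ form a semicircular family free from $(\fa,\fw)$. Let $\theta_i$ be the limit of $\Theta_i$. Splitting $\fv_j$ into a multiple of $\fv_i$ and a free remainder gives $\tau(\theta_i\fv_j)=(1-q)\tau(\fv_i\fv_j)$. So $p^{-1}\E\ip{\Delta\Theta}{\Delta R}\to(1-q)d_k$, and \eqref{eq:coco} yields
\[
q^2d_k'\le\big(L(1-q)-(1-q)^2\big)d_k .
\]
Similarly, the variables $\sqrt p\,(Y_i)_{12}$ converge jointly to $y_i=\mu\xi+\sigma g_i$, where the $g_i$ are jointly Gaussian and independent of $\xi$. With $\varphi_i=\eta_{\zeta\lambda}(y_i)$, Gaussian integration by parts gives $\E(\Delta\varphi)^2\le\E\Delta\varphi\,\Delta y=qd_k'$. Diagonal entries contribute nothing in the limit. Hence $(1-q)^2d_{k+1}\le(q-q^2)d_k'$, and the two inequalities give $d_{k+1}\le\varrho\,d_k$.

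\emph{Step 3: passage to the minimizer.} Put $\Theta_k'=\eta_{\zeta\rho}(Y_k)$, so that $\Theta_k'-\Theta_k=(1-q)\Delta R$. The matrix $(Y_k-\Theta_k')/\zeta$ is a subgradient of $\rho\norm{\cdot}_1$ at $\Theta_k'$, while $(Y_k-\Theta_k)/\zeta=-\ell'(\Theta_k)-S$. The objective of \eqref{eq:aux} therefore has a subgradient of norm at most $C\norm{\Delta R}_F$ at $\Theta_k'$. By strong convexity,
\[
\norm{\Theta_k-\aux}_F+\norm{Y_k-Y}_F+\norm{R_k-R}_F\le C\norm{\Delta R}_F,
\]
with $C$ independent of $k$. The matrices $R,Y$ are Lipschitz and equivariant, and this bound controls their means, so they are regular. Now let $p\to\infty$ and then $k\to\infty$. The law of the entries passes to the limit by exchangeability. For the moments, first clip the eigenvalues of $R$ and $R_k$ at a large constant. This changes $R$ only on an event of exponentially small probability, and does not change the limit of $R_k$.
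\end{proof}

\subsection{Proof of Theorem \ref{thm:strong}}\label{app:main}

Let $V=R-\E R-r_1A$. This matrix is regular, has mean zero, and does not depend on $G'$. By Lemma \ref{lem:bulk}, $(A,W,V)\to(\fa,\fw,r_2\fu)$ in moments. The task is to show that the convergence is strong. For $B\in\{A,W,V\}$ define the uniformly bounded operators
\[
\cC_B=\int_0^1\cC_t(B,V)\,dt-c_B\Id,\qquad c_V=2r_2^2,\quad c_A=c_W=0 .
\]
A random vector $x\in\R^p$ is called \emph{spread} if all moments of $\norm x$ are bounded and
\[
\lim_{K\to\infty}\limsup_{p\to\infty}\E\operatorname{dist}(x,K\cX)=0 .
\]
It may depend on $\omega$ in any way. A sum of spread vectors is spread.

\begin{lemma}\label{lem:kernel}
If $x_1,\dots,x_4$ are spread and $B\in\{A,W,V\}$, then $\E\abs{\ip{x_1\odot x_2}{\cC_B[x_3\odot x_4]}}\to0$.
\end{lemma}

\begin{proof}
By approximation, scaling and polarization, it suffices to prove that
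\begin{equation}\label{eq:goal}
\E\sup_{x,x'\in\cX}\abs{\ip{x'x'^T}{\cC_B[xx^T]}}\to0 .
\end{equation}
Differentiating \eqref{eq:fixed} gives $\nabla Y=\cJ\nabla R+\cK\nabla S$ and $\nabla R=\cN\nabla Y$, with $\cJ,\cK,\cN$ defined as in \eqref{eq:deriv} from $R$ and $Y$. By Lemma \ref{lem:bulk} and the computation \eqref{eq:center}, $\cN$ is a centered mask and $\cJ$ is a centered spectral operator. For every $k$,
\[
\nabla V=\cT^{(k)}+(\cN\cJ)^k\nabla R,\qquad \cT^{(k)}=\sum_{j<k}(\cN\cJ)^j\cN\cK\nabla S-r_1\nabla A .
\]
By (R1), $\cT^{(k)}$ has the form required of a derivative of type M.

The operator $\cN\cJ$ need not be a contraction, but its powers are small on the test matrices. Indeed, $c(\cN^2)\to q/(1-q)$. Since $0\preceq DP\preceq L\,\Id$, also $\limsup c(\cJ^2)\le(1-q)(L-1+q)/q^2$. The product of these two bounds is $\varrho$. Expanding $(\cN\cJ)^k(\cJ\cN)^k$ from the middle gives $(c(\cN^2)c(\cJ^2))^k\Id$ plus words with masks at both ends. By Lemma \ref{lem:words},
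\[
\limsup_{p\to\infty}\E\sup_{x\in\cX}\norm{(\cJ\cN)^k[xx^T]}_F^2\le\varrho^k .
\]
As $\nabla R$ is uniformly bounded, replacing $\nabla V$ by $\cT^{(k)}$ in $\ip{x'x'^T}{\cC_t(B,V)[xx^T]}$ causes an error whose expected supremum is at most $C\varrho^{k/2}+o(1)$.

After this replacement, \eqref{eq:kernel} and the two rules express the kernel as a deterministic multiple of $\Id$ plus words with a mask at one end. Part 2 of Lemma \ref{lem:words}, applied to each such word or to its adjoint, shows that the words contribute $o(1)$ uniformly in $x,x'$. To identify the multiple of $\Id$, take $x=x'=x_0:=p^{-1/2}(1,\dots,1)^T$ and put $b(t)=\E\ip{x_0x_0^T}{\cC_t(B,V)[x_0x_0^T]}$. Letting $p\to\infty$ and then $k\to\infty$ gives, for every $t$,
\[
\E\sup_{x,x'\in\cX}\big|\ip{x'x'^T}{\cC_t(B,V)[xx^T]}-b(t)(x^Tx')^2\big|\to0 .
\]
Finally, by \eqref{eq:cov} and symmetry under sign changes,
\[
\int_0^1b(t)\,dt=p\Cov(x_0^TBx_0,\,x_0^TVx_0)=2(p-1)\E B_{12}V_{12}+p^{-1}\Cov(\Tr B,\Tr V).
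\]
The last covariance is bounded, by concentration, and $V_{11}\to0$ in $L^2$. So the integral equals $2\E\tr(BV)+o(1)$, which tends to $c_B$. Dominated convergence in $t$ gives \eqref{eq:goal}.
\end{proof}

For $s\in[0,1]$ let $V_s=\sqrt s\,V+\sqrt{1-s}\,r_2U$. Since $U$ is a GOE matrix independent of $(A,W,V)$, it is asymptotically free from them. Hence $(A,W,V_s)\to(\fa,\fw,r_2\fu)$ in moments for every $s$. Fix a self-adjoint polynomial $Q$ such that
\begin{equation}\label{eq:norm}
Q(\fa,\fw,r_2\fu)\le-2,
\end{equation}
and put $H_s=Q(A,W,V_s)$. Fix $\beta>0$, and let $\langle\cdot\rangle_s$ denote the average under the Gibbs measure on the unit ball of $\R^p$, whose density is proportional to $\exp(\beta p\,x^TH_sx)$.

\begin{lemma}\label{lem:spread}
Fix $s$, and let $B$ be a monomial in $(A,W,V_s)$. Let $x$ be drawn from the Gibbs measure, and let $z$ be an independent uniform vertex of $\cX$. Then $Bx$ and $Bz$ are spread.
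\end{lemma}

\begin{proof}
Any vector $v$ satisfies $\operatorname{dist}(v,K\cX)^2\le pK^{-2}\sum_iv_i^4$. So a vector whose norm has bounded moments is spread if $\E v_i^4\le Cp^{-2}$ for all $i$. This applies to $Bz$.

Write $x=x_{\rm in}+x_{\rm out}$, where $x_{\rm in}$ is the component in the eigenspaces of $H_s$ with eigenvalue at most $-1$. Condition on $\omega$ and use an eigenbasis of $H_s$. The signs of the coordinates of $x$ are independent and uniform. Given the other coordinates, each coordinate of $x_{\rm in}$ is a centered Gaussian of variance at most $1/(2\beta p)$, conditioned to lie in a symmetric interval. Its fourth moment is thus at most $3/(2\beta p)^2$. It follows that $\E(Bx_{\rm in})_i^4\le C(\beta p)^{-2}\E\norm B_2^4$, so $Bx_{\rm in}$ is spread.

Let $f:\R\to[0,1]$ be Lipschitz, equal to $0$ on $(-\infty,-2]$ and to $1$ on $[-1,\infty)$. Then $Bx_{\rm out}=Ex_{\rm out}$, where $E=Bf(H_s)$ may be taken to be bounded and regular. Convergence in moments and \eqref{eq:norm} give $\E\tr EE^T\to0$. By equivariance, $\E\norm{E^Tv}^2=\E\tr EE^T$ for every unit vector $v$, and $\norm{E^Tv}$ is a Lipschitz function of $\omega$.

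Let $k=\lfloor p/K\rfloor$. The unit spheres of the $k$-dimensional coordinate subspaces have $\frac12$-nets with at most $\binom pk5^k$ points in total. By Gaussian concentration and a union bound, with probability tending to one, every submatrix formed by $k$ rows of $E$ has norm at most $C\sqrt{\log(5eK)/K}$. On this event the $k$ largest coordinates of $Ex_{\rm out}$ have Euclidean norm at most this quantity, and each remaining coordinate is at most $C\sqrt{K/p}$ in absolute value. Letting $K\to\infty$ shows that $Bx_{\rm out}$ is spread.
\end{proof}

\begin{lemma}\label{lem:strong}
$(A,W,V)$ converges strongly to $(\fa,\fw,r_2\fu)$.
\end{lemma}

\begin{proof}
Convergence in moments gives the lower bounds on norms. For the upper bounds, after an affine change of the polynomial, it suffices to show that \eqref{eq:norm} implies $\E\lambda_{\max}(H_1)_+\to0$. Let $dx$ be the uniform probability measure on the unit ball, and define
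\[
\Phi(s)=\frac1{\beta p}\,\E\log\int\exp(\beta p\,x^TH_sx)\,dx .
\]
By Lemma \ref{lem:gauss}, $\Phi(0)\le\E\lambda_{\max}(H_0)_+\to0$. Let $x_\ast$ maximize $x^TH_1x$ over the unit ball. Restricting the integral to the ball of radius $\varepsilon$ around $(1-\varepsilon)x_\ast$ gives
\[
\Phi(1)\ge\E\lambda_{\max}(H_1)_+-C\varepsilon-\beta^{-1}\log(1/\varepsilon).
\]
So it is enough to prove that $\Phi(1)-\Phi(0)\to0$ for each fixed $\beta$.

For $B\in\{A,W,V\}$, let $T_B(x)\in\Sym$ be the gradient of $x^TQx$ with respect to the corresponding argument, evaluated at $(A,W,V_s)$. It is a finite combination of matrices $Q_1x\odot Q_2x$, with $Q_1,Q_2$ monomials. Put $\Psi=\langle T_V(x)\rangle_s$, which is a smooth function of $(A,W,V_s)$. For $0<s<1$,
\[
\Phi'(s)=\frac{\E\ip V\Psi}{2\sqrt s}-\frac{r_2\,\E\ip U\Psi}{2\sqrt{1-s}} .
\]
Apply \eqref{eq:cov} to both terms, in an orthonormal basis $(E_\alpha)$ of $\Sym$. The second term equals $r_2^2p^{-1}\E\Tr\partial_V\Psi$, and hence
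\begin{equation}\label{eq:phi}
\Phi'(s)=\frac1{2p}\,\E\Tr[\partial_V\Psi\,\cC_V]+\frac1{2p\sqrt s}\,\E\Tr[\partial_A\Psi\,\cC_A+\partial_W\Psi\,\cC_W].
\end{equation}
Each quantity $p^{-1}\Tr[\partial_B\Psi\,\cC_B]$ has two parts. When the derivative falls on the Gibbs density, the result is
\[
\beta\,\big\langle\ip{T_B(x)-T_B(x')}{\cC_BT_V(x)}\big\rangle_s,
\]
where $x,x'$ are conditionally independent Gibbs samples. When it falls on $T_V(x)$, the result is a finite combination of Gibbs averages of terms
\[
\frac1p\sum_\alpha x^TQ_1^TE_\alpha Q_2\,\cC_B[E_\alpha]\,Q_3x=\E_z\ip{z\odot Q_3x}{\cC_B[Q_1x\odot Q_2z]} .
\]
Here $Q_1,Q_2,Q_3$ are monomials and $z$ is a uniform vertex of $\cX$. The identity follows from $\E_zzz^T=I/p$.

By Lemma \ref{lem:spread}, every vector appearing in these two expressions is spread. By Lemma \ref{lem:kernel}, their expectations tend to zero. Thus $\Phi'(s)\to0$ for each $s\in(0,1)$. The same expressions show that $\abs{\Phi'(s)}\le C(1+\beta)/\sqrt s$. Dominated convergence gives $\Phi(1)-\Phi(0)\to0$.
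\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:strong}]
By Lemma \ref{lem:bulk}, $\E R=(r_0+o(1))I$. Moreover,
\[
S=f_0(A)Wf_0(A),\qquad \aux=P\big(\E R+r_1A+V-\bz S\big).
\]
Lemma \ref{lem:strong} and continuous functional calculus show that $(I+\nu A,S,\aux)$ converges strongly to $(1+\nu\fa,\fs,\theta)$. In particular, the extreme eigenvalues of $\aux$ converge to $\theta_\pm$. With probability tending to one, the spectrum of $\aux$ therefore lies in $[\theta_-/2,2\theta_+]$ and the truncations of Section \ref{app:regular} are inactive. On this event $\aux=\opt$, which completes the proof.
\end{proof}

\end{document}
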